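# Minimizing travel time in consistent piecewise linear networks with waits by a linear number of shortest path searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study routes of least travel time in a time-dependent network where waiting is free of cost but its total duration is bounded. The network has $n$ nodes and $m$ arcs. The travel times are positive, continuous, piecewise linear and consistent (FIFO), with $R$ breakpoints in total. The fastest algorithm known to us, due to Omer and Poss, takes $\mathcal O(n\times R\times SPP(n,m))$ arithmetic operations, where $SPP(n,m)$ is the cost of one shortest path search. We remove the factor $n$. We also show that $3R^*+3$ searches suffice, where $R^*\le R$ counts only the breakpoints at which a slope increases. The algorithm is deterministic, and waiting may be restricted to any set of nodes. Finally, we prove that a running time of $\mathcal O(R\,m^{1-\epsilon}+m^c)$, for constants $\epsilon>0$ and $c$ and up to a factor polynomial in the bit length of the numbers, would refute the Orthogonal Vectors hypothesis.

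**keywords:** Time-dependent networks; Shortest paths; Waiting budget; Convex breakpoints; Potentials; Orthogonal Vectors.

## 1 Introduction

Let $G=(V,A)$ be a digraph with $n$ nodes and $m$ arcs, in which the time needed to cross an arc depends on when the arc is entered. A traveler stands at an origin $o$ at time $0$ and must reach a destination $d$. The traveler may stop at the nodes of a set $U\subseteq V$, for at most $W$ time units in total, and wants to spend as little time as possible on the arcs. Following Omer and Poss [13], we call this problem TDSPW.

The model applies when driving time is costly, for instance because of emissions, while a limited amount of time at rest can be put to other use. In a large road network, a factor $n$ in the running time is a serious obstacle. We show that this factor can be removed from the bound of [13].

### 1.1 Context and previous works

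Time-dependent shortest paths were introduced by Cooke and Halsey [3]. If entering an arc later never makes one leave it earlier, Dijkstra's algorithm computes the earliest arrival times [4, 15]. Models with general costs and waiting have pseudo-polynomial algorithms [1]. Minimizing travel time is $\mathcal{NP}$-hard when each node has its own waiting bound in addition to the global one [12].

Two special cases of TDSPW can be solved with a number of shortest path searches that is linear in the number $R$ of breakpoints. Foschini, Hershberger and Suri [5] treat waiting at the origin only, by searching forward and backward from each breakpoint. He, Boland, Nemhauser and Savelsbergh [8, 9] treat unlimited waiting, by assembling such search trees into a time-expanded network.

The algorithms for a finite budget $W$ are slower. As reported in [13], the method of He et al. takes
$$\mathcal O\big(n\times R^3\times SPP(n,m)+R^2\times ASPP(nR,mR)\big),$$
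where $SPP$ and $ASPP$ denote the cost of a shortest path computation in a general and in an acyclic digraph. Omer and Poss [13, Theorem 1] obtain
$$\mathcal O(n\times R\times SPP(n,m)), \tag{1}$$
with proofs written for $U=V$. We know of no later improvement of (1). He et al. [9] also prove hardness results for a model in which only the waits at certain nodes count towards the limit. That model differs from ours, where all waits count and waiting outside $U$ is forbidden.

### 1.2 Definitions and notations

We assume that every node is reachable from $o$. Each arc $e$ has a positive, continuous, piecewise linear travel time function $C_e$ on $[0,+\infty)$. It is given by the ordered list of its $r_e$ pieces, and its last piece is constant. We put $C_e(t)=C_e(0)$ for $t<0$, without counting $0$ as a breakpoint. The *arrival function* of $e$ is $a_e(t)=t+C_e(t)$.

**Assumption 1** (Consistency)**.** *Every function $a_e$ is non-decreasing.*

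Let $R=\sum_{e\in A}(r_e-1)$. A breakpoint is *convex* if the slope increases there, and $R^*\le R$ is the number of convex breakpoints.

A *path-with-waits* to $v$ is a walk from $o$ to $v$, started at time $0$, together with a non-negative wait before each arc. The wait must be zero at nodes outside $U$. Nodes may be repeated, since a detour to a node of $U$ can be useful. Let $T_v(\omega)$ be the least total time spent on arcs by a path-with-waits to $v$ whose waits sum to at most $\omega$. This minimum exists, because travel times are bounded away from zero and the waits on a fixed walk range over a compact set. TDSPW asks for $T_d(W)$ and a path-with-waits that attains it.

A *search* is the following computation. We are given initial labels on some nodes, and a non-decreasing function $f_e$ with $f_e(t)>t$ on each arc. For every node, we compute the smallest value obtained by propagating an initial label to it along a path, together with a forest of optimal paths. We let $SPP(n,m)\ge n+m$ bound the cost of a search on $\mathcal O(n)$ nodes and $\mathcal O(m)$ arcs when each $f_e$ can be evaluated in constant time. Dijkstra's algorithm with Fibonacci heaps [4, 6] evaluates each $f_e$ at most once and gives $SPP(n,m)=\mathcal O(m+n\log n)$. As in (1), our upper bounds count arithmetic operations and comparisons.

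### 1.3 Contributions

Our main result is the following.

**Theorem 1.** *Under Assumption 1, and for any $U\subseteq V$, one can deterministically solve* TDSPW *and compute $T_v(W)$ for all $v\in V$*

1. *in $\mathcal O\big((R+1)\times SPP(n,m)\big)$; or*
2. *with at most $3R^*+3$ searches, in $\mathcal O\big(R+(R^*+1)\,(n\log n+m\log(2+R/m))\big)$.*

Item 1 improves (1) by a factor $n$. The general problem thus needs no more searches, up to a constant factor, than the known methods for the two special cases above. Item 2 shows that the breakpoints where a slope decreases require no search at all.

From [13] we take the idea of increasing the budget through a sequence $0=\omega_1,\omega_2,\ldots$ of values at which some node reaches a breakpoint, and of locating such values by backward searches. In [13], each step runs $n$ backward searches to find which node reaches a breakpoint first. We avoid this by trying a step that may be too long. We prove that the resulting labels are still exact up to the *earliest time* at which a convex breakpoint is overrun. One backward search then gives an exact budget at which that breakpoint is reached. This budget need not be the next term of the sequence, but it never has to be recomputed, so it is kept on a stack until its turn comes.

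The parameter $R^*$ is borrowed from Kontogiannis and Zaroliagis [10], who use it for approximate distance oracles and call these breakpoints concavity-spoiling. Our stack resembles the stack of pivots in incremental sorting [16].

Our second result is an obstacle to further progress. In the Orthogonal Vectors problem (OV), one is given two sets of $N$ vectors in $\{0,1\}^D$ and must decide whether a vector of the first set is orthogonal to a vector of the second.

**Theorem 2.** *Let $0<\epsilon\le1$ and $c\ge1$. Suppose that* TDSPW *on acyclic graphs, with $U=V$ and rational data, can be solved in $\mathcal O(R\,m^{1-\epsilon}+m^c)$ word operations, up to a factor polynomial in the largest bit length of an input number. Then OV in dimension $D=o(\log^2N)$ can be solved in time $N^{2-\epsilon/c+o(1)}$.*

The theorem also covers a running time of $\mathcal O(R^{1-\epsilon}m+R+m)$, since $R^{1-\epsilon}m\le R\,m^{1-\epsilon}+m^2$. Its conclusion would refute the OV hypothesis, which states that no $\delta>0$ allows time $\mathcal O(N^{2-\delta})$ in all dimensions $\mathcal O(\log N)$. This hypothesis is implied by the Strong Exponential Time Hypothesis [18], whose refutation has been announced [14]. We know of no refutation of the OV hypothesis itself, and Theorem 2 is a reduction that assumes neither. Its instances are sparse, so it leaves room for improvements specific to dense graphs.

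### 1.4 Outline

Section 2 introduces the labels used by the algorithm. Section 3 determines when labels extrapolated from a smaller budget are exact. Section 4 builds the sequence of budgets and proves Theorem 1. Section 5 proves Theorem 2. Two technical proofs are deferred to the appendices.

## 2 Preliminaries

We first normalize the instance. For each $v\notin U$, we add a node $v'$ to $U$, with an arc $(v,v')$ of constant travel time $1$. Then $T_{v'}=T_v+1$, so it is enough to compute $T_u(W)$ for $u\in U$. If $o\notin U$, we also add an arc $(o',o)$ of constant travel time $1+n\max_{e,t}C_e(t)$, which is too slow for any optimal solution. Now every node is reachable from $U$. These changes add $\mathcal O(n)$ nodes and arcs, and no breakpoint.

Let $a_{u\to v}(t)$ be the earliest arrival time at $v$ when leaving $u$ at time $t$ without waiting. We have $a_{u\to u}(t)=t$, and we put $a_{u\to v}=+\infty$ if there is no path. By Assumption 1, the earliest arrival is attained on a simple path. Hence $a_{u\to v}$ is continuous and non-decreasing whenever it is finite.

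**Definition 1.** *A vector $Z\in\mathbb R^V$ is a* potential *if $Z_v\le a_{uv}(Z_u)$ for all $(u,v)\in A$.*

This is the usual dual feasibility condition for shortest paths. Since the arrival functions are non-decreasing, a potential satisfies $Z_v\le a_{u\to v}(Z_u)$ for all $u,v$. For the same reason, the componentwise minimum and maximum of two potentials are potentials. Constant vectors are potentials because $a_e(t)>t$.

For $\omega\ge0$ and $\mu\in\mathbb R$, define
$$X_v(\omega,\mu)=\min_{u\in U}a_{u\to v}\big(T_u(\omega)+\mu\big),\qquad E_v(\omega)=X_v(\omega,\omega). \tag{2}$$
We call $E(\omega)$ the *exact labels* for budget $\omega$. For $\mu\ge\omega$, the *extrapolated labels* $X(\omega,\mu)$ describe a traveler who follows an optimal solution for budget $\omega$ to some $u$, waits there until the total wait is $\mu$, and does not stop again. Given the values $T_u(\omega)$, one search computes $X(\omega,\mu)$.

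**Proposition 1.** *The labels have the following properties.*

1. *$E_u(\omega)=T_u(\omega)+\omega$ for all $u\in U$.*
2. *$X(\omega,\mu)$ is a potential, and $X_u(\omega,\mu)\le E_u(\omega)+\mu-\omega$ for all $u\in U$.*
3. *$X(\omega,\mu)$ is continuous and non-decreasing in $\mu$, and non-increasing in $\omega$. In particular, if $\omega\le\mu$, then $E(\omega)\le X(\omega,\mu)$ and $E(\mu)\le X(\omega,\mu)$.*

*Proof.* Let $v\in U$. The term $u=v$ in (2) gives $X_v(\omega,\mu)\le T_v(\omega)+\mu$. Conversely, each finite term $a_{u\to v}(T_u(\omega)+\omega)$ is a time at which the traveler can be at $v$ after waiting exactly $\omega$. It is therefore at least $T_v(\omega)+\omega$. This proves item 1 and the inequality of item 2. Appending an arc $(v,w)$ to a path that attains $X_v(\omega,\mu)$ shows that $X(\omega,\mu)$ is a potential. Item 3 holds because $a_{u\to v}$ is continuous and non-decreasing, and $T_u$ is non-increasing. □

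## 3 Structure of the exact labels

For each node $v$, fix a finite set $S_v$ of times that contains the convex breakpoints of all arcs leaving $v$. The pairs $(v,\tau)$ with $\tau\in S_v$ are called *checkpoints*, and $K$ denotes their number. With the convention $\min\emptyset=+\infty$, let
$$\tau_v(\omega)=\min\{\tau\in S_v:\tau>E_v(\omega)\}.$$
The *window* of $v$ is the set $I_v(\omega)$ of real numbers $t$ with $E_v(\omega)\le t\le\tau_v(\omega)$. The arrival function of every arc leaving $v$ is concave on this window.

We first show that a potential which lies in the windows gives a lower bound on the exact labels for a larger budget.

**Proposition 2.** *Let $0\le\omega<\mu$. Let $Z$ be a potential such that $Z_v\in I_v(\omega)$ for all $v\in V$, and $Z_u\le E_u(\omega)+\mu-\omega$ for all $u\in U$. Then $Z\le E(\mu)$.*

*Proof.* For $x\in[\omega,\mu]$, put $\gamma=(x-\omega)/(\mu-\omega)$ and $Y(x)=(1-\gamma)E(\omega)+\gamma Z$. For each arc $(u,v)$, concavity on $I_u(\omega)$ gives
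$$a_{uv}(Y_u(x))\ \ge\ (1-\gamma)\,a_{uv}(E_u(\omega))+\gamma\,a_{uv}(Z_u)\ \ge\ Y_v(x).$$
So $Y(x)$ is a potential. Moreover, for $u\in U$, the affine function $Y_u$ has slope at most $1$.

Fix $u\in U$. Take a path-with-waits that attains $T_u(\mu)$, and prolong it by waiting at $u$ until the total wait is $\mu$. Describe the state of the traveler by $(v,t,x)$, where $v$ is the current node, $t$ the current time and $x$ the wait accumulated so far. The final state is $(u,E_u(\mu),\mu)$.

The quantity $x$ grows continuously, and only at nodes of $U$. Since $\omega<\mu$, some state is of the form $(v,t,\omega)$ with $v\in U$. In that state $t\ge T_v(\omega)+\omega=Y_v(\omega)$. From then on, the inequality $t\ge Y_v(x)$ is preserved:

- A wait of length $\delta$ increases $t$ by $\delta$, and increases $Y_v(x)$ by at most $\delta$.
- Crossing an arc $(v,w)$ leads to the time $a_{vw}(t)\ge a_{vw}(Y_v(x))\ge Y_w(x)$.

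In the final state, this reads $E_u(\mu)\ge Z_u$. For an arbitrary node $v$, we deduce that
$$E_v(\mu)=\min_{u\in U}a_{u\to v}(E_u(\mu))\ \ge\ \min_{u\in U}a_{u\to v}(Z_u)\ \ge\ Z_v.\qquad\square$$

**Definition 2.** *Let $0\le\omega\le\mu$. A node $v$ is* late *for $(\omega,\mu)$ if $X_v(\omega,\mu)>\tau_v(\omega)$. We denote by $\theta(\omega,\mu)$ the minimum of $\tau_v(\omega)$ over the late nodes, or $+\infty$ if no node is late.*

The next theorem says that late nodes can only spoil the labels that exceed $\theta(\omega,\mu)$.

**Theorem 3.** *Let $0\le\omega\le\mu$ and $\theta=\theta(\omega,\mu)$. For all $x\in[\omega,\mu]$ and $v\in V$,*
$$\min\{E_v(x),\theta\}=\min\{X_v(\omega,x),\theta\}. \tag{3}$$

*Proof.* The case $x=\omega$ is trivial, and the inequality "$\le$" follows from Proposition 1. For $x>\omega$, define
$$Z_v=\max\big\{E_v(\omega),\ \min\{X_v(\omega,x),\theta\}\big\}.$$
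By the closure properties stated after Definition 1, $Z$ is a potential. We have $E(\omega)\le Z\le X(\omega,x)$, so $Z_u\le E_u(\omega)+x-\omega$ for all $u\in U$.

If $v$ is late, then $\theta\le\tau_v(\omega)$. Otherwise $X_v(\omega,x)\le X_v(\omega,\mu)\le\tau_v(\omega)$. In both cases $Z_v\in I_v(\omega)$. Proposition 2, applied with $x$ in place of $\mu$, gives $E_v(x)\ge Z_v\ge\min\{X_v(\omega,x),\theta\}$. □

**Corollary 1.** *If no node is late for $(\omega,\mu)$, then $E(\mu)=X(\omega,\mu)$.*

Corollary 1 is the case $\theta=+\infty$. It plays the role of [13, Theorem 2], but its hypothesis involves only checkpoints and can be tested without knowing $E(\mu)$. The saving of a factor $n$ comes from the case $\theta<+\infty$.

**Corollary 2.** *Let $v$ be a late node for $(\omega,\mu)$ such that $\tau_v(\omega)=\theta(\omega,\mu)=\theta$, and let*
$$\mu^*=\max\{x:X_v(\omega,x)\le\theta\}. \tag{4}$$
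*Then $\omega<\mu^*<\mu$ and $E_v(\mu^*)=X_v(\omega,\mu^*)=\theta$.*

*Proof.* We have $X_v(\omega,\omega)<\theta<X_v(\omega,\mu)$. By continuity and monotonicity, $\mu^*$ exists, lies strictly between $\omega$ and $\mu$, and satisfies $X_v(\omega,\mu^*)=\theta$. Proposition 1 gives $E_v(\mu^*)\le\theta$, and (3) gives $E_v(\mu^*)\ge\theta$. □

## 4 Building the sequence with a stack

The value (4) is obtained from one backward search. Let $b_e(t)=\max\{s:a_e(s)\le t\}$. This function is non-decreasing and satisfies $b_e(t)<t$. Moreover, $a_e(s)\le t$ holds if and only if $s\le b_e(t)$. Consider the latest departure times
$$L_u=\max\{t:a_{u\to v}(t)\le\theta\},$$
with $L_u=-\infty$ if $v$ is not reachable from $u$. The numbers $-L_u$ are the output of a search in the reversed graph, with arc functions $t\mapsto-b_e(-t)$ and initial label $-\theta$ at $v$. By (2), $X_v(\omega,x)\le\theta$ holds if and only if $T_u(\omega)+x\le L_u$ for some $u\in U$. Hence
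$$\mu^*=\max_{u\in U}\{L_u-T_u(\omega)\}. \tag{5}$$

Algorithm 1 maintains a current budget $\omega$, whose exact labels are known, and a stack of target budgets.

> **initialization:** $\omega\leftarrow0$; compute $T_u(0)$ for $u\in U$, then $E(0)$ and $\tau(0)$; push $W$ on an empty stack
>
> 1. **while** the stack is not empty **do**
> 2. &emsp; $\mu\leftarrow$ the value on top of the stack
> 3. &emsp; compute $X(\omega,\mu)$ by a forward search
> 4. &emsp; **if** no node is late for $(\omega,\mu)$ **then**
> 5. &emsp;&emsp; $E(\mu)\leftarrow X(\omega,\mu)$, and $T_u(\mu)\leftarrow E_u(\mu)-\mu$ for all $u\in U$
> 6. &emsp;&emsp; pop $\mu$; set $\omega\leftarrow\mu$; update $\tau(\omega)$
> 7. &emsp; **else**
> 8. &emsp;&emsp; select a late node $v$ with minimum $\tau_v(\omega)$; set $\theta\leftarrow\tau_v(\omega)$
> 9. &emsp;&emsp; compute $\mu^*$ by (5), using a backward search from $v$ at time $\theta$
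> 10. &emsp;&emsp; push $\mu^*$, tagged with the checkpoint $(v,\theta)$
> 11. **return** $T_u(W)$ for all $u\in U$
>
> **Algorithm 1:** Computing the minimum travel times for budget $W$.

**Proposition 3.** *Algorithm 1 is correct and performs at most $3K+3$ searches. Its stack holds $\mathcal O(n)$ entries at any time.*

*Proof.* We argue by induction on the iterations. By Corollary 1, the values stored for the current budget $\omega$ are exact. By Corollary 2, the values on the stack decrease from bottom to top and are at least $\omega$. Since $X(\omega,\mu)\ge E(\omega)$, the quantities $\omega$, $E_v(\omega)$ and $\tau_v(\omega)$ never decrease during the execution.

We claim that no checkpoint is used twice as a tag. Suppose that $\mu^*$ is pushed with tag $(v,\theta)$ when the current budget is $\omega'$. In every later iteration that starts with this entry on the stack, we have $\omega'\le\omega\le\mu\le\mu^*$. Proposition 1 and Corollary 2 then give
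$$X_v(\omega,\mu)\ \le\ X_v(\omega',\mu^*)\ =\ \theta\ =\ \tau_v(\omega')\ \le\ \tau_v(\omega).$$
So $v$ is not late and cannot be selected. In particular, the stack holds at most one tagged entry per node. When the entry is popped, the current budget becomes $\mu^*$, and $E_v(\mu^*)=\theta$ by Corollary 2. From then on $\tau_v(\omega)>\theta$. This proves the claim.

There are thus at most $K$ iterations that push, with two searches each, and at most $K+1$ iterations that pop, with one search each. The initialization uses two searches. The last value popped is $W$. □

It remains to account for the evaluation of the travel time functions. Binary search would add a logarithmic factor to item 1 of Theorem 1. To avoid it, we freeze the functions outside the current windows. For $(u,v)\in A$, let
$$\widehat C_{uv}(t)=C_{uv}(\pi_u(t)),$$
where $\pi_u(t)$ is the point of $I_u(\omega)$ nearest to $t$. These functions are positive, continuous and consistent.

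**Lemma 1.** *Suppose that the searches of an iteration use $\widehat C$ in place of $C$. Then the outcome of the test at step 4, the labels stored at step 5, the nodes eligible at step 8 and the value $\mu^*$ are unchanged. If step 5 is executed, the forest found at step 3 is also optimal for $C$.*

*Proof.* The proof is given in Appendix A. □

*Proof of Theorem 1.* For item 1, let $S_v$ consist of all breakpoints of the arcs leaving $v$. For item 2, let it consist of the convex ones. Then $K\le R$ and $K\le R^*$, respectively.

On each arc $(u,v)$, we keep a pointer to the first breakpoint of the chosen kind that is larger than $E_u(\omega)$. The pointers only move forward, so all updates of $\tau(\omega)$ take $\mathcal O(R+(K+1)m)$ in total. Apart from these updates and the searches, an iteration takes $\mathcal O(n+m)$.

For item 1, each $C_{uv}$ is affine on $I_u(\omega)$. So $\widehat C_{uv}$ has at most three pieces, which are read from the pointer. By Lemma 1, each search of the main loop can be run in $\mathcal O(SPP(n,m))$. The two initial searches use binary search and take $\mathcal O(\log(R+2)\times SPP(n,m))$. Proposition 3 gives the bound.

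For item 2, we use Dijkstra's algorithm and evaluate $a_e$ and $b_e$ by binary search. By concavity of the logarithm, the evaluations in one search take $\mathcal O(\sum_e(1+\log r_e))=\mathcal O(m\log(2+R/m))$. Proposition 3 again gives the bound.

To recover a solution, let $0=\omega_1,\omega_2,\ldots$ be the successive values of $\omega$. We store the tree that gives $T(0)$ and the forests of the iterations that pop. Consider $v\in U$, and let $u$ be its root in the forest for $\omega_{k+1}$. We recursively take an optimal solution for $u$ with budget $\omega_k$. If $u\ne v$, we then wait at $u$ until time $T_u(\omega_k)+\omega_{k+1}$ and follow the forest to $v$. The total wait is at most $\omega_{k+1}$, and the travel time is $X_v(\omega_k,\omega_{k+1})-\omega_{k+1}=T_v(\omega_{k+1})$. The recovery takes $\mathcal O((K+1)n)$. □

**Remark 1.** If only the optimal values are needed, the implementation with Dijkstra's algorithm stores $\mathcal O(n+m)$ numbers besides the input. One can also treat $\ell$ budgets at once by pushing all of them initially, in decreasing order. The proof of Proposition 3 then gives at most $3K+\ell+2$ searches.

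**Remark 2.** When $U=V$, Theorem 1 extends to left-continuous travel times with upward jumps, such as those of timetables, provided that jumps are counted as convex breakpoints. The extrema defining $T_v$, $b_e$ and $\mu^*$ still exist, by lower semicontinuity. The functions remain concave on the windows, because lowering a concave function at the left end of an interval preserves concavity. The only other use of continuity is in Corollary 2. There, the function $\varphi(x)=\min\{X_v(\omega,x),\theta\}$ is non-decreasing. By (3), $\varphi(x)-x=\min\{T_v(x),\theta-x\}$ is non-increasing on $[\omega,\mu]$. So $\varphi$ is continuous on this interval, which is all that the proof needs.

## 5 A reduction from Orthogonal Vectors

We encode the vectors of one set as departure times, and those of the other set as parallel subnetworks. Using time slots to run many queries on one graph is analogous to the reductions for dynamic shortest paths in [17].

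Each subnetwork must read the digits of the departure time. The following lemma provides a graph that does so. It is a variant of the constructions of Carstensen [2] and of Mulmuley and Shah [11] for parametric shortest paths; see also Gajjar and Radhakrishnan [7]. The recursion on translated copies and the quadratic linking costs come from these works. We give a full proof because we need the explicit description of the optimal path.

**Lemma 2.** *Let $k\ge1$ and $B=2^k$. In time $2^{\mathcal O(k)}$ one can construct*

- *an acyclic digraph $H$ with a source and a sink,*
- *integers $\alpha_e\ge1$ and $\beta_e\ge0$ of $\mathcal O(k^3)$ bits for each arc $e$, and*
- *disjoint arc sets $H_{h,y}$ for $1\le h\le k$ and $0\le y<B$,*

*with the following property. Let $\lambda=\sum_{h=1}^k\lambda_hB^{k-h}$, with digits $\lambda_h\in\{0,\ldots,B-1\}$. For the arc costs $\alpha_e+\beta_e\lambda$, the cheapest source–sink path is unique, and it meets $H_{h,y}$ if and only if $y=\lambda_h$.*

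*Proof.* The proof is given in Appendix B. □

**Proposition 4.** *Let $\mathcal P,\mathcal Q\subseteq\{0,1\}^D$ be non-empty. In time $(|\mathcal P|+|\mathcal Q|)2^{\mathcal O(\sqrt D)}$ one can construct an acyclic instance of* TDSPW *with $U=V$, and an integer $\Gamma$, such that $T_d(W)<2\Gamma+1$ if and only if $\mathcal P\times\mathcal Q$ contains an orthogonal pair. The instance has $m\le|\mathcal Q|2^{\mathcal O(\sqrt D)}$ and $R\le3|\mathcal P|+m$, and its numbers have $\mathcal O(D^{3/2})$ bits.*

*Proof.* Apply Lemma 2 with $k=\lceil\sqrt D\rceil$, and let $g(\lambda)$ be the cost of the cheapest path of $H$. We read each vector as the binary expansion of an integer smaller than $B^k$.

For each $q\in\mathcal Q$, take a copy of $H$. In this copy, add $1$ to $\alpha_e$ for all $e\in H_{h,y}$ whenever $y$ and the digit $q_h$ have a binary $1$ in a common position. For $\lambda\in\mathcal P$, the cheapest path of the copy costs $g(\lambda)$ if $\lambda$ is orthogonal to $q$. Otherwise it costs at least $g(\lambda)+1$, by uniqueness and integrality.

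Merge the sources of all copies into a node $s$ and their sinks into $d$. Add the origin $o$ and an arc $(o,s)$. Let $\Gamma=\sum_e(\alpha_e+\beta_eB^k)$, where the sum is over the arcs of all copies. Put $\Lambda=6\Gamma^2$ and $W=\Lambda B^k$. The travel times are
$$C_e(t)=\alpha_e+\beta_e\min\{t/\Lambda,\,B^k\}$$
in the copies, and
$$C_{os}(t)=2\Gamma+\min\Big\{1,\ \min_{\lambda\in\mathcal P}\big(|t-\Lambda\lambda|-g(\lambda)\big)\Big\}.$$
The functions in the copies are non-decreasing and have at most one breakpoint each. Since $g(\lambda)\le\Gamma$ and $\Lambda>2\Gamma+2$, the function $C_{os}$ is positive and is constant outside $|\mathcal P|$ disjoint dips with slopes $\pm1$. So Assumption 1 and the stated size bounds hold.

Suppose that $\lambda\in\mathcal P$ is orthogonal to $q\in\mathcal Q$. Wait at $o$ until time $\Lambda\lambda$, cross $(o,s)$ in time $2\Gamma-g(\lambda)$, and follow the cheapest path of the copy of $q$ without waiting. Every arc is entered by time $\Lambda\lambda+3\Gamma$. The travel time is therefore at most
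$$2\Gamma-g(\lambda)+g(\lambda)+\frac{3\Gamma}{\Lambda}\sum_e\beta_e\ \le\ 2\Gamma+\frac12.$$

Suppose now that there is no orthogonal pair, and consider a path-with-waits that leaves $o$ at time $t$. If $C_{os}(t)=2\Gamma+1$, there is nothing to prove. Otherwise $C_{os}(t)=2\Gamma-g(\lambda)+|t-\Lambda\lambda|$ for some $\lambda\in\mathcal P$, and $s$ is reached after time $\Lambda\lambda$. Whatever the later waits, each subsequent arc takes at least $\alpha_e+\beta_e\lambda$. These arcs take at least $g(\lambda)+1$ together, so the travel time is at least $2\Gamma+1$. □

*Proof of Theorem 2.* Split the second set of vectors into $\mathcal O(N^{1-1/c})$ groups of size at most $\lceil N^{1/c}\rceil$. Apply Proposition 4 to the first set and each group. Since $D=o(\log^2N)$, we have $2^{\mathcal O(\sqrt D)}=N^{o(1)}$. Each instance thus has $m\le N^{1/c+o(1)}$, $R\le N^{1+o(1)}$, and numbers of polylogarithmic length. It is built and solved in time $N^{1+(1-\epsilon)/c+o(1)}$. Summing over the groups gives $N^{2-\epsilon/c+o(1)}$. □

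The proof of Proposition 4 is valid for any $U$ that contains $o$, and for any larger $W$. Theorem 2 therefore also applies to the two special cases of Section 1.1.

## A Proof of Lemma 1

Fix the values $\omega$ and $\mu$ of the iteration. We abbreviate $X_v(x)=X_v(\omega,x)$ and $\tau_v=\tau_v(\omega)$. Let $\widehat a_e$ be the frozen arrival functions, and let $\widehat X(x)$ be the labels that they produce from the same initial labels $T_u(\omega)+x$, $u\in U$. Put $\widehat\theta=\min\{\tau_v:\widehat X_v(\mu)>\tau_v\}$.

Let $x\in[\omega,\mu]$. The functions $a_{uv}$ and $\widehat a_{uv}$ agree at $E_u(\omega)$, so $E(\omega)$ is also a potential of the frozen network. On $U$, it does not exceed the initial labels. Hence $\widehat X(x)\ge E(\omega)$. Moreover, if $\widehat X_w(x)>\tau_w$, then $\widehat X_w(\mu)>\tau_w$, and so $\widehat\theta\le\tau_w<\widehat X_w(x)$. It follows that, for every node $w$,
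$$\widehat X_w(x)\le\widehat\theta\quad\Longrightarrow\quad\widehat X_w(x)\in I_w(\omega). \tag{6}$$

We claim that, for every node $v$,
$$\min\{X_v(x),\widehat X_v(x)\}\le\widehat\theta\quad\Longrightarrow\quad X_v(x)=\widehat X_v(x). \tag{7}$$

Suppose first that $\widehat X_v(x)\le\widehat\theta$. The path to $v$ in the frozen forest visits each of its nodes $w$ at time $\widehat X_w(x)\le\widehat\theta$. By (6), this path has the same travel times in both networks. Hence $X_v(x)\le\widehat X_v(x)$.

Suppose next that $X_v(x)\le\widehat\theta$. Let $v_1,\ldots,v_j=v$ be a path that attains $X_v(x)$, visited at times $t_1<\cdots<t_j\le\widehat\theta$. We have $\widehat X_{v_1}(x)\le t_1$. If $\widehat X_{v_i}(x)\le t_i$ for some $i<j$, then (6) gives, with $e=(v_i,v_{i+1})$,
$$\widehat X_{v_{i+1}}(x)\le\widehat a_e(\widehat X_{v_i}(x))=a_e(\widehat X_{v_i}(x))\le a_e(t_i)=t_{i+1}.$$
Hence $\widehat X_v(x)\le X_v(x)$. Each of the two suppositions therefore implies the other, and (7) follows.

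If $\widehat\theta=+\infty$, then (7) gives $X(\mu)=\widehat X(\mu)$, and no node is late in either network. By (6), the frozen forest has the same travel times in the original network, so it is optimal there.

If $\widehat\theta<+\infty$, then (7) shows that, for all $x\in[\omega,\mu]$ and all $v$ with $\tau_v\le\widehat\theta$,
$$X_v(x)\le\tau_v\iff\widehat X_v(x)\le\tau_v.$$
Taking $x=\mu$, we see that $\theta(\omega,\mu)=\widehat\theta$ and that the same nodes are eligible at step 8. For such a node, both inequalities hold at $x=\omega$ and fail at $x=\mu$. The largest $x$ that satisfies them is therefore the same in both networks, and this is the value computed by (5). □

## B Proof of Lemma 2

Let $J=2^k-1$. The nodes of $H$ are a sink and the integer pairs $(i,\sigma)$ with $0\le i\le J$ and $0\le\sigma\le i(B-1)$. The source is $(0,0)$. For $1\le i\le J$ and each letter $y\in\{0,\ldots,B-1\}$, an arc goes from each node $(i-1,\sigma)$ to $(i,\sigma+y)$. We say that it reads $y$ at position $i$. Every node $(J,\sigma)$ is joined to the sink.

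The graph has $2^{\mathcal O(k)}$ arcs, and its source–sink paths correspond to the words of length $J$. We let $H_{h,y}$ be the set of arcs that read $y$ at position $2^{h-1}$.

**The costs.** Write $\|z\|$ for the sum of the letters of a word $z$, and put $q_h=B^{k-h}$. We define two functions of a word $z$ of length $2^h-1$ and an integer offset $\sigma$. The offset is *admissible at level $h$* if $0\le\sigma\le(2^k-2^h)(B-1)$.

Set $\Psi_0=\Phi_0=0$. For $h\ge1$, write $z=z'\,y\,z''$, where $y$ is the middle letter, and put $\sigma''=\sigma+\|z'\|+y$. If $\sigma$ is admissible at level $h$, then $\sigma$ and $\sigma''$ are admissible at level $h-1$. Define
$$\begin{aligned}
\Psi_h(\sigma,z)&=\Psi_{h-1}(\sigma,z')+q_h\,y\,(\sigma+\|z'\|),\\
\Delta_h(\sigma,z)&=2\Psi_{h-1}(\sigma'',z'')-2\Psi_{h-1}(\sigma,z')+q_h\,y(y+1)+(2\lambda+1)(B-y),\\
\Phi_h(\sigma,z)&=M\big(\Phi_{h-1}(\sigma,z')+\Phi_{h-1}(\sigma'',z'')\big)+\Delta_h(\sigma,z),
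\end{aligned}$$
where $M=7B^{k+2}$.

For admissible offsets we have $\sigma+\|z\|<B^2$. Since $\sum_hq_h(B-1)<B^k$, this gives $0\le\Psi_h<B^{k+2}$. The last two terms of $\Delta_h$ sum to a number between $0$ and $3B^{k+1}$. Hence any two values of $\Delta_h$ differ by less than $M$.

Expanding the recursion writes $\Phi_k(0,z)$ as a sum of terms, each determined by a position, the letter at that position and the sum of the preceding letters. Each term can therefore be assigned to one arc. The terms are affine in $\lambda$, with integer coefficients and non-negative slope, and each arc receives at most $k$ of them. This defines $\alpha_e$ and $\beta_e\ge0$, with $\mathcal O(k\log M)=\mathcal O(k^3)$ bits.

All source–sink paths have $J+1$ arcs, so we may add a common constant to the $\alpha_e$ to make them positive. The path that reads $z$ then costs $\Phi_k(0,z)$ plus a constant.

**The cheapest path.** Fix $\lambda$, and let $P_h=\sum_{i\le h}q_i\lambda_i$. Let $z_0$ be the empty word, and let $z_h=z_{h-1}\,\lambda_h\,z_{h-1}$. Induction on the definition of $\Psi_h$ gives
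$$\Psi_h(\sigma,z_h)=\Psi_h(0,z_h)+\sigma P_h. \tag{8}$$

We prove by induction on $h$ that, for every admissible $\sigma$, the word $z_h$ is the unique minimizer of $\Phi_h(\sigma,\cdot)$, and that the minimum does not depend on $\sigma$. This is trivial for $h=0$.

Let $h\ge1$. The first term of $\Phi_h$ takes the same value on all words $z_{h-1}\,y\,z_{h-1}$, whatever $\sigma$ and $y$. By integrality, it is larger by at least $M$ on every other word. Since $\Delta_h$ varies by less than $M$, every minimizer has the form $z_{h-1}\,y\,z_{h-1}$. For these words, (8) gives
$$\Delta_h=2(\|z_{h-1}\|+y)P_{h-1}+q_h\,y(y+1)+(2\lambda+1)(B-y),$$
which does not depend on $\sigma$. When the middle letter increases from $y-1$ to $y$, this expression changes by
$$2(P_{h-1}+q_hy-\lambda)-1.$$
The change is negative if $y\le\lambda_h$ and positive if $y>\lambda_h$. So $y=\lambda_h$ is the unique best choice, which completes the induction.

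The unique cheapest path therefore reads $z_k$. Each $z_h$ is a prefix of $z_k$, so the letter at position $2^{h-1}$ is $\lambda_h$. □
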